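\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\allowdisplaybreaks

\title{Stochastic Model Building Without an Independent Batch:\\ Long Steps and Unbounded Sample Curvature}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic model building (SMB) tests a stochastic gradient step with the Armijo condition. When the test fails, it corrects the step once, separately for each parameter group. Birbil, Martin, Onay and Öztoprak analyzed a variant that computes the correction from an independent batch, and left the convergence of SMB open. We prove that both methods converge on nonconvex problems with the sample complexity $O(\epsilon^{-2})$ of stochastic gradient descent. Our bound holds for all batch sizes, all partitions into groups, and all step lengths below $2/(\eta L)$, where $L$ is the smoothness constant of the objective and $\eta\in(0,1)$ is the model parameter. This range extends beyond the stability limit of gradient descent, and it is the largest possible when $\eta\le 1/2$. The smoothness constants of the samples may be unbounded, as long as their mean is finite. This condition is also sharp: with only a moment of order $q<1$, the best complexity over stable constant step lengths and batch sizes is $\epsilon^{-1-1/q}$, up to logarithmic factors.
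\end{abstract}

The behavior of stochastic gradient descent (SGD) depends heavily on its step length. If the objective has an $L$-Lipschitz gradient and the noise has bounded variance, well-tuned SGD reaches an expected squared gradient norm of $\epsilon$ with $O(\epsilon^{-2})$ samples (Ghadimi and Lan, 2013). No first-order method does better under these assumptions alone (Arjevani et al., 2023). With a step length above $2/L$, however, SGD can diverge on a noiseless quadratic. To reduce this sensitivity, Birbil et al.\ (2024) proposed Stochastic Model Building (SMB), which is based on a deterministic strategy of Öztoprak and Birbil (2018).

An SMB step multiplies the stochastic gradient by a matrix computed from the same batch. The stochastic quasi-Newton theory of X.~Wang et al.\ (2017) does not allow such dependence. Birbil et al.\ therefore state their main theorem for a variant, SMBi, whose matrix comes from a second batch. They report that SMBi performs worse than SMB, and they ask for an analysis of SMB itself.

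Dependence on the current batch has been studied mostly for line search methods. Vaswani et al.\ (2019) treat nonconvex problems under a strong growth condition. Lapucci and Pucci (2024) allow preconditioners that are correlated with the stochastic gradient, assuming interpolation, the Polyak--{\L}ojasiewicz inequality and a covariance bound. Zhang et al.\ (2026) include momentum and do not need interpolation; their nonconvex bound for a fixed maximum step length requires that length to be $O(1/L)$.

The closest work is that of Q.~Wang et al.\ (2025, 2026). They obtain the complexity of SGD for a same-batch Armijo search with any initial step length, using batches proportional to the iteration budget. Like the other line search analyses above, theirs assumes one Lipschitz constant for all sample gradients, and it relies on backtracking until the test is passed. SMB does not backtrack. Its corrected step has a new direction and is never tested.

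We make three contributions. First, we prove convergence of SMB, and of SMBi, for all step lengths below $2/(\eta L)$, assuming only a finite mean for the Lipschitz constants of the sample gradients. Second, we show that this range is exact for $\eta\le1/2$, and is within a factor $9/5$ of the best possible for every $\eta$. Third, we determine the worst-case complexity when only a lower moment is finite. The last result also shows that the earlier theorem on SMBi fails without some regularity assumption on the samples.

\section{Stochastic Model Building.}

We consider the problem
\[
\min_{x\in\R^n}\ f(x)=\E[F(x,\xi)],
\]
where $F(\cdot,\xi)$ is continuously differentiable and may be nonconvex. The coordinates are partitioned into groups, and $u_p$ is the part of a vector $u$ in group $p$. We fix $c,\eta\in(0,1)$, deterministic step lengths $\alpha_k>0$ and deterministic batch sizes $m_k\ge1$.

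At iteration $k$, the method draws $\xi_{k,1},\dots,\xi_{k,m_k}$ and forms
\[
F_k(x)=\frac1{m_k}\sum_{i=1}^{m_k}F(x,\xi_{k,i}),\quad g_k=\nabla F_k(x_k),\quad x_k^t=x_k-\alpha_kg_k,\quad y_k=\nabla F_k(x_k^t)-g_k .
\]
The trial point $x_k^t$ is \emph{accepted} if
\begin{equation}\label{eq:armijo}
F_k(x_k^t)\le F_k(x_k)-c\,\alpha_k\|g_k\|^2 .
\end{equation}
Otherwise it is \emph{rejected}, and a quadratic model is minimized in each group. We use the matrix form of this step from the appendix of Birbil et al.\ (2024). For vectors $g$ and $y$, let
\[
B_p=\frac{\sigma_pI-g_py_p^\top-y_pg_p^\top}{\|g_p\|^2},\qquad
\sigma_p=\|g_p\|\|y_p\|+\eta^{-1}\|g_p\|^2+y_p^\top g_p ,
\]
with the convention $B_p=\eta^{-1}I$ when $g_p=0$. Let $H(g,y)$ be the block diagonal matrix with blocks $B_p^{-1}$. The next iterate is
\begin{equation}\label{eq:update}
x_{k+1}=x_k-\alpha_kH_kg_k,\qquad
H_k=\begin{cases}
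I,&\text{if \eqref{eq:armijo} holds},\\
H(g_k,y_k),&\text{if \eqref{eq:armijo} fails, for SMB},\\
H(g_k',y_k'),&\text{if \eqref{eq:armijo} fails, for SMBi}.
\end{cases}
\end{equation}
Here $g_k'$ and $y_k'$ are computed like $g_k$ and $y_k$, from an independent batch of size $m_k$.

Two special cases follow by substitution. If $y_p=0$, then $B_p^{-1}=\eta I$. If group $p$ has a single coordinate, then
\begin{equation}\label{eq:scalar}
B_p^{-1}=\eta\ \text{ if } g_py_p\ge0,\qquad
B_p^{-1}=\big(\eta^{-1}+2|y_p|/|g_p|\big)^{-1}\ \text{ if } g_py_p<0 .
\end{equation}

\section{Convergence Analysis.}

We work under three assumptions.

\medskip
\noindent\textbf{Assumption 1:} The gradient of $f$ is $L$-Lipschitz, and $D_f:=f(x_1)-\inf f$ is finite.

\medskip
\noindent\textbf{Assumption 2:} All samples are independent copies of $\xi$. For every $x$, we have $\E[\nabla F(x,\xi)]=\nabla f(x)$ and $\E\|\nabla F(x,\xi)-\nabla f(x)\|^2\le M^2$.

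\medskip
\noindent\textbf{Assumption 3:} The gradient of $F(\cdot,\xi)$ is $L_\xi$-Lipschitz, where $\E[L_\xi]\le\bar L<\infty$. We take $\bar L\ge L$.

\medskip
The first two are the assumptions of Birbil et al.\ (2024), with $\nabla F$ as the stochastic gradient. Their proof also uses $L_\xi\le L$ for every $\xi$, which is stronger than Assumption~3. For example, take a linear classifier with the logistic or sigmoid loss and a feature vector $u$. Then $L_\xi$ is proportional to $\|u\|^2$. All three assumptions hold whenever $\E\|u\|^2<\infty$, but $L_\xi$ is unbounded even for Gaussian features.

Our main result follows. All proofs are given in the Appendix.

\begin{theorem}\label{thm:main}
Let Assumptions 1--3 hold, and let $\{x_k\}$ be generated by SMB or SMBi with any parameter groups, any batch sizes, and
\[
0<\alpha_k\le\alpha_{max}<\frac{2}{\eta L}.
\]
Let $R\in\{1,\dots,T\}$ be independent of the samples, with $\Prob\{R=k\}$ proportional to $\alpha_k$. Then
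\begin{equation}\label{eq:main}
\E\|\nabla f(x_R)\|^2\le\frac{C_1D_f+C_2\bar LM^2\sum_{k=1}^T\alpha_k^2/m_k}{\sum_{k=1}^T\alpha_k},
\end{equation}
where
\[
C_1=\frac{16(\eta^{-1}+2\bar L\alpha_{max})}{c\,(2-\eta L\alpha_{max})},\qquad
C_2=\frac{(5+L\alpha_{max})\,C_1^2}{1-c}.
\]
If $\alpha_{max}\le(1-c)/\bar L$, then \eqref{eq:main} also holds with $C_1=4$ and $C_2=4/(1-c)$.
\end{theorem}

For constant $\alpha$ and $m$, the bound is $C_1D_f/(\alpha T)+C_2\bar LM^2\alpha/m$. Hence every fixed $\alpha<2/(\eta L)$ gives accuracy $\epsilon$ with $m$ and $T$ of order $\epsilon^{-1}$. Large batches are not required, though. For any $m\ge1$, the choice
\[
\alpha=\min\left\{\frac{1-c}{\bar L},\ \sqrt{\frac{(1-c)mD_f}{\bar LM^2T}}\right\}
\quad\text{gives}\quad
\E\|\nabla f(x_R)\|^2\le\frac{4\bar LD_f}{(1-c)T}+8M\sqrt{\frac{\bar LD_f}{(1-c)mT}} .
\]
Both choices lead to the sample complexity $O(\epsilon^{-2})$.

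\paragraph{Comparison with the earlier theorem.} The main theorem of Birbil et al.\ concerns SMBi with $\alpha_k<2/(L\eta^{-1}+2L^2\alpha_{max})\le\alpha_{max}$. This forces $\alpha_kL<\min\{0.8,\,2\eta\}$, so our range is longer by a factor of at least $\max\{2.5/\eta,\ 1/\eta^2\}$. The difference is also qualitative. If $L_\xi\le L$, then \eqref{eq:armijo} always holds when $\alpha_kL\le2(1-c)$. Thus for $c\le0.6$, which includes the value $0.1$ in their experiments, no model step is ever taken in the earlier range. Theorem~\ref{thm:main} covers step lengths at which SGD diverges, where convergence is due to the model steps.

\paragraph{Outline of the proof.} For short steps, we show that the correlation between $H_k$ and $g_k$ costs at most the variance of $g_k$ times the probability of rejection. For long steps, we treat accepted and rejected trials separately. A model step makes progress as a whole, although an individual block of $H_k$ can be nearly singular. Indeed, $y_{k,p}$ depends on the movement in all groups, so the blockwise estimate $\|y_{k,p}\|\le\alpha_kL\|g_{k,p}\|$ of the earlier proof is not available. An accepted step decreases the batch loss, and we transfer this decrease to $f$ using only the mean of $L_\xi$.

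\medskip
The same bound gives convergence of the whole gradient sequence. The next result covers diminishing step lengths with a fixed batch size, and also a constant step length with growing batches.

\begin{theorem}\label{thm:as}
Under the conditions of Theorem~\ref{thm:main}, suppose that $\sum_k\alpha_k=\infty$ and $\sum_k\alpha_k^2/m_k<\infty$. Then $\nabla f(x_k)\to0$ almost surely.
\end{theorem}

\section{Worst-Case Examples.}

We now examine how far Theorem~\ref{thm:main} can be improved. Every statement in this section holds for both SMB and SMBi, with a constant step length $\alpha$ and a constant batch size $m$.

\paragraph{The range of step lengths.} Define
\[
\omega=\frac2\eta\,\max\Big\{1,\ \frac{8\eta+1}{5}\Big\}.
\]

\begin{theorem}\label{thm:cycle}
For every $L>0$ and $\alpha\ge\omega/L$, there are a bounded function $f:\R\to\R$ with $L$-Lipschitz derivative and a point $x_1$ such that the method with $F(\cdot,\xi)=f$ has $|f'(x_k)|=1$ for all $k$.
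\end{theorem}

For $\eta\le1/2$ we have $\omega=2/\eta$, so Theorems~\ref{thm:main} and~\ref{thm:cycle} give the exact threshold. For larger $\eta$, the two limits differ by a factor smaller than $9/5$.

\paragraph{The rate and the moment condition.} For $q\in(0,1]$, let $\mathcal P_q$ consist of all problems that satisfy Assumptions 1 and 2 with $L=M=1$ and $D_f\le1$, and whose sample gradients are $L_\xi$-Lipschitz with $\E[L_\xi^q]\le2$. The dimension and the groups are arbitrary. The worst-case error is
\[
W_q(\alpha,m,T)=\sup_{\mathcal P_q}\ \frac1T\sum_{k=1}^T\E\|\nabla f(x_k)\|^2 .
\]
In view of Theorem~\ref{thm:cycle}, we consider only $\alpha\le\omega$.

\begin{theorem}\label{thm:moment}
There is a constant $\gamma>0$, depending only on $c$ and $\eta$, such that the following hold for all $q\in(0,1]$, $\alpha\in(0,\omega]$ and $m,T\ge1$.
\begin{enumerate}
\item[(a)] If $\alpha^qm^{1-q}\le(1-c)/4$, then
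\[
W_q(\alpha,m,T)\le\frac4{\alpha T}+\frac6{1-c}\Big(\frac\alpha m\Big)^q .
\]
\item[(b)] In all cases,
\[
W_q(\alpha,m,T)\ge\gamma\min\Big\{1,\frac1{\alpha T}\Big\}+\gamma\min\Big\{\Big(\frac\alpha m\Big)^q,\frac1m\Big\}.
\]
\item[(c)] With $N=mT$,
\[
W_q(\alpha,m,T)\ge\gamma\,\frac{N^{-q/(1+q)}}{\log^2(8N)} .
\]
\end{enumerate}
\end{theorem}

For $q=1$, part (b) shows that the bound $O(1/(\alpha T)+\alpha/m)$ of Theorem~\ref{thm:main} is tight, up to constants, for all $m$ and all $1/T\le\alpha\le\alpha_{max}$.

For general $q$ and large $T$, part (a) with $m=1$ and $\alpha=T^{-1/(1+q)}$ gives the error $O(N^{-q/(1+q)})$. By part (c), no other pair $(\alpha,m)$ gains more than a logarithmic factor. The best sample complexity on $\mathcal P_q$ is therefore $\epsilon^{-1-1/q}$ up to logarithms. In particular, no moment below the first gives the complexity of SGD.

Part (b) also shows that a second batch does not remove the bias. In SMBi, the choice between $I$ and the model matrix still depends on the batch that produced $g_k$. For $m=1$ and fixed $\alpha_{max}$, the bound stated by Birbil et al.\ under Assumptions 1 and 2 tends to $O(\alpha)$ as $T\to\infty$. On $\mathcal P_{1/2}$, the worst-case error is at least $\gamma\sqrt\alpha$ for all $T$ and all $\alpha\le1$. That statement thus needs an additional hypothesis, such as the uniform bound on $L_\xi$ used in its proof.

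\section{Conclusion.}

SMB converges at the rate of SGD without an independent batch, and it does so on a longer range of step lengths. A finite mean of the sample smoothness constants suffices for this rate, and no lower moment does.

Some questions remain. For $\eta>1/2$ we have located the stability threshold only between $2/(\eta L)$ and $\omega/L$. The constants for long steps are not optimized. Our lower bounds concern constant step lengths and batch sizes, and Theorem~\ref{thm:moment}(c) leaves a logarithmic gap.

\clearpage
\appendix
\noindent{\large\bf APPENDIX}

\section*{Proof of Theorem \ref{thm:main}}

We begin with the model matrix. The eigenvalue computation below is due to Öztoprak and Birbil (2018). We combine it across groups, so that no blockwise Lipschitz estimate is needed. We write $\|u\|_H^2=u^\top Hu$.

\begin{lemma}\label{lem:matrix}
The matrix $H=H(g,y)$ satisfies $0\prec H\preceq\eta I$. If $\|y\|\le t\|g\|$ for some $t\ge0$, and $\kappa=1/(\eta^{-1}+2t)$, then every vector $a$ satisfies
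\[
\|a\|_H^2\ge\frac\kappa2\|a\|^2-4\|g-a\|^2 .
\]
\end{lemma}

\begin{proof}
The eigenvalues of $g_py_p^\top+y_pg_p^\top$ lie between $y_p^\top g_p-\|g_p\|\|y_p\|$ and $y_p^\top g_p+\|g_p\|\|y_p\|$. For $g_p\ne0$, this gives
\[
\eta^{-1}I\preceq B_p\preceq\big(\eta^{-1}+2\|y_p\|/\|g_p\|\big)I,
\]
and the first claim follows. For $g\ne0$, two applications of the Cauchy--Schwarz inequality give
\[
\|g\|_H^2\ge\sum_{p:\,g_p\ne0}\frac{\|g_p\|^4}{\eta^{-1}\|g_p\|^2+2\|g_p\|\|y_p\|}
\ge\frac{\|g\|^4}{\eta^{-1}\|g\|^2+2\|g\|\|y\|}\ge\kappa\|g\|^2 .
\]
The inequality $\|g\|_H^2\ge\kappa\|g\|^2$ is trivial for $g=0$. Since $\kappa\le1$ and $H\preceq I$,
\[
\sqrt\kappa\,\|a\|\le\|g\|_H+\|g-a\|\le\|a\|_H+2\|g-a\| .
\]
Squaring yields $\kappa\|a\|^2\le2\|a\|_H^2+8\|g-a\|^2$.
\end{proof}

For the next two lemmas, fix an iteration and condition on the past. We drop the index $k$ from $x_k$, $g_k$, $H_k$, $\alpha_k$ and $m_k$, and we put
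\[
a=\nabla f(x),\quad e=g-a,\quad v=M^2/m,\quad \ell=\alpha L,\quad \Delta=f(x-\alpha Hg)-f(x).
\]
Then $\E e=0$ and $\E\|e\|^2\le v$. The gradient of $F_k$ is Lipschitz with constant $\Lambda=m^{-1}\sum_iL_{\xi_{k,i}}$. By Assumption~1,
\begin{equation}\label{eq:descent}
\Delta/\alpha\le-a^\top Hg+\frac\ell2\|Hg\|^2 .
\end{equation}

\begin{lemma}\label{lem:short}
Let $\rho$ be the probability of rejection. Then $\rho\le\Prob\{\alpha\Lambda>2(1-c)\}$. If $\ell\le1$, then
\[
\E\Delta\le-\frac\alpha2(1-\rho)\|a\|^2+\frac\alpha2(\rho+\ell)v .
\]
No moment of $L_\xi$ is needed here.
\end{lemma}

\begin{proof}
We have $F_k(x-\alpha g)\le F_k(x)-\alpha(1-\alpha\Lambda/2)\|g\|^2$, which proves the first claim.

In every case of \eqref{eq:update}, $0\prec H\preceq I$, so $\|Hu\|^2\le\|u\|_H^2$ for all $u$. Substituting $g=a+e$ in \eqref{eq:descent} gives
\[
\Delta/\alpha\le-\Big(1-\frac\ell2\Big)\|a\|_H^2-(1-\ell)\,a^\top He+\frac\ell2\|e\|^2 .
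\]
This settles the case $a=0$. Otherwise let $G=\E\|a\|_H^2$. Since $H=I$ on acceptance, $G\ge(1-\rho)\|a\|^2$. Also $\|\E[Ha]\|\ge G/\|a\|$. Therefore
\[
\E\big\|Ha-\E[Ha]\big\|^2\le G-\frac{G^2}{\|a\|^2}\le\rho G .
\]
Because $\E e=0$, we get
\[
\big|\E[a^\top He]\big|=\big|\E[(Ha-\E[Ha])^\top e]\big|\le\sqrt{\rho Gv}\le\frac{G+\rho v}2 .
\]
Hence $\E\Delta/\alpha\le-G/2+\big((1-\ell)\rho+\ell\big)v/2$, and the claim follows.
\end{proof}

\begin{lemma}\label{lem:long}
Let $\ell<2/\eta$, $\lambda=\alpha\bar L$ and $\mu=\dfrac{c\,(2-\eta\ell)}{16(\eta^{-1}+2\lambda)}$. Then
\[
\E\Delta\le-\alpha\mu\|a\|^2+\frac\alpha\mu\Big(5+\frac{\ell\lambda}4\Big)v .
\]
\end{lemma}

\begin{proof}
Let $\Lambda'$ and $e'$ be the Lipschitz constant and the gradient error of the batch that defines the model. For SMB, these are $\Lambda$ and $e$. For SMBi, we regard the second batch as drawn whether or not it is used. Put
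\[
\tau=1-\eta\ell/2\in(0,1),\qquad \kappa=1/(\eta^{-1}+2\alpha\Lambda').
\]

\emph{Rejected trial.} Here $\|Hg\|^2\le\eta\|g\|_H^2$, so \eqref{eq:descent} gives
\begin{align*}
\Delta/\alpha&\le-\tau\|a\|_H^2+(1-2\tau)\,a^\top He+(1-\tau)\|e\|_H^2\\
&\le-\frac\tau2\|a\|_H^2+\frac{(1-2\tau)^2+2\tau(1-\tau)}{2\tau}\|e\|_H^2 .
\end{align*}
The last numerator equals $1-2\tau(1-\tau)\le1$. Applying Lemma~\ref{lem:matrix} with $t=\alpha\Lambda'$, we obtain
\begin{equation}\label{eq:rej}
\Delta/\alpha\le-\frac{\tau\kappa}4\|a\|^2+2\|e'\|^2+\frac{\|e\|^2}{2\tau}.
\end{equation}

\emph{Accepted trial.} Let $\phi=F_k-f$. We compare the trial point with the nonrandom point $z=x-\alpha a$, as in Lemma 3 of Q.~Wang et al.\ (2026). Put
\[
e_z=\nabla\phi(z),\qquad \bar e=\int_0^1\nabla\phi(x-s\alpha a)\,ds .
\]
Assumption 2 and Jensen's inequality give $\E\|e_z\|^2\le v$ and $\E\|\bar e\|^2\le v$. The trial point is $z-\alpha e$, and $\nabla\phi$ is $(L+\Lambda)$-Lipschitz. Thus
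\[
\phi(x)-\phi(z)=\alpha a^\top\bar e,\qquad
\phi(z)-\phi(z-\alpha e)\le\alpha e^\top e_z+\frac{\alpha^2(L+\Lambda)}2\|e\|^2 .
\]
By \eqref{eq:armijo}, $\Delta\le-c\alpha\|g\|^2+\phi(x)-\phi(z-\alpha e)$. It follows that $\Delta/\alpha\le Y+\alpha\Lambda\|e\|^2/2$, where
\[
Y=-c\|a\|^2+\|a\|\big(2\|e\|+\|\bar e\|\big)+\|e\|\|e_z\|+\ell\|e\|^2 .
\]
This is not enough, since $\Lambda\|e\|^2$ may have infinite mean. However, \eqref{eq:descent} with $H=I$ gives a second bound,
\[
\Delta/\alpha\le-\|a\|^2+\|a\|\|e\|+\ell\|a\|^2+\ell\|e\|^2\le Y+\ell\|a\|^2 .
\]
The smaller of two nonnegative numbers is at most their geometric mean. Hence
\begin{equation}\label{eq:acc}
\Delta/\alpha\le Y+\sqrt{\ell\alpha\Lambda/2}\;\|a\|\|e\| .
\end{equation}
By the Cauchy--Schwarz inequality, the last term has mean at most $\sqrt{\ell\lambda/2}\,\|a\|\sqrt v$.

\emph{Both cases together.} In \eqref{eq:rej} and \eqref{eq:acc}, the coefficient of $-\|a\|^2$ is at least $c\tau\kappa/4$, and all other terms are nonnegative. Jensen's inequality gives $\E[c\tau\kappa/4]\ge2\mu$. Adding the other terms of both bounds, we get
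\[
\E\Delta/\alpha\le-2\mu\|a\|^2+\Big(3+\sqrt{\ell\lambda/2}\Big)\|a\|\sqrt v+\Big(3+\ell+\frac1{2\tau}\Big)v .
\]
The middle term is at most $\mu\|a\|^2+(18+\ell\lambda)v/(4\mu)$. Since $\ell\le\lambda$, the last coefficient is at most $4(1+2\lambda)/\tau\le1/(2\mu)$. This proves the lemma.
\end{proof}

We can now prove the theorem. If $\lambda\le1-c$, then $\ell\le1$, and Markov's inequality gives $\rho\le\lambda/(2(1-c))\le1/2$. Lemma~\ref{lem:short} yields
\begin{equation}\label{eq:short}
\E\Delta\le-\frac\alpha4\|a\|^2+\frac{\alpha^2\bar Lv}{1-c}.
\end{equation}
If $\lambda>1-c$, then $5+\ell\lambda/4\le\lambda(5+\ell)/(1-c)$. Moreover, $\mu$ decreases with $\alpha$, so $\mu\ge1/C_1$. Lemma~\ref{lem:long} yields
\begin{equation}\label{eq:onestep}
C_1\,\E\Delta\le-\alpha\|a\|^2+C_2\,\alpha^2\bar Lv .
\end{equation}
As $C_1\ge8$ and $C_2/C_1\ge1/(1-c)$, inequality \eqref{eq:short} also implies \eqref{eq:onestep}. Thus \eqref{eq:onestep} holds at every iteration. Since $f$ is bounded below, induction shows that each $f(x_k)$ is integrable. Taking total expectations and summing, we find
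\begin{equation}\label{eq:sum}
\sum_{k=1}^T\alpha_k\,\E\|\nabla f(x_k)\|^2\le C_1D_f+C_2\bar LM^2\sum_{k=1}^T\frac{\alpha_k^2}{m_k},
\end{equation}
which is \eqref{eq:main}. If $\alpha_{max}\le(1-c)/\bar L$, we sum \eqref{eq:short} instead. \qed

\section*{Proof of Theorem \ref{thm:as}}

We use a crossing argument of the kind found in Bertsekas and Tsitsiklis (2000). Let $a_k=\nabla f(x_k)$ and $d_k=H_kg_k$, and let $\bar d_k$ be the mean of $d_k$ given the past. Since $\|d_k\|\le\|g_k\|$,
\[
\|\bar d_k\|\le\|a_k\|+M,\qquad \E\|d_k-\bar d_k\|^2\le\E\|a_k\|^2+M^2/m_k .
\]
By \eqref{eq:sum}, $\sum_k\alpha_k\E\|a_k\|^2<\infty$. Hence the martingale $\sum_k\alpha_k(d_k-\bar d_k)$ is bounded in $L^2$. Almost surely, it converges and $\sum_k\alpha_k\|a_k\|^2<\infty$. Fix such an outcome. As $\sum_k\alpha_k=\infty$, we have $\liminf_k\|a_k\|=0$.

Suppose that $\|a_i\|\ge2\delta>0$ for infinitely many $i$. For each such $i$, let $j>i$ be the first index with $\|a_j\|<\delta$. Then
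\[
\frac\delta L\le\|x_j-x_i\|\le\Big(\frac1\delta+\frac M{\delta^2}\Big)\sum_{k\ge i}\alpha_k\|a_k\|^2+\Big\|\sum_{k=i}^{j-1}\alpha_k(d_k-\bar d_k)\Big\| .
\]
The right-hand side tends to zero as $i\to\infty$, a contradiction. \qed

\section*{Proof of Theorem \ref{thm:cycle}}

Without noise, SMB and SMBi coincide. Put
\[
r=\max\{0,\ (4-2/\eta)/5\}<1,\qquad h=1/(\eta^{-1}+2r)<1 .
\]
Then $\omega=2/h=2/\eta+4r\ge4-r$. Let $u$ be an even function whose derivative on $[0,\infty)$ interpolates linearly between the points
\[
(0,0),\quad(h/2,\,1),\quad(1-h/2,\,r-1),\quad(2-h/2,\,0),
\]
and vanishes afterwards. The three slopes have magnitudes $2/h$, $(2-r)/(1-h)$ and $1-r$. Each is at most $\omega$; for the second, this is the inequality $4-r\le2/h$. Therefore $f(x)=\alpha u(x/\alpha)$ is bounded, and $f'$ is Lipschitz with constant $\omega/\alpha\le L$.

Start at $x_1=-\alpha h/2$. Then $g_1=-1$, $x_1^t=\alpha(1-h/2)$ and $y_1=r$. Since $u$ is even,
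\[
f(x_1^t)-f(x_1)=\alpha\int_{h/2}^{1-h/2}u'(s)\,ds=\frac{\alpha(1-h)r}2\ge0 .
\]
The trial is rejected, and \eqref{eq:scalar} gives $H_1=h$. Thus $x_2=-x_1$. By symmetry, the iterates alternate between these two points. \qed

\section*{Proof of Theorem \ref{thm:moment}}

\paragraph{Part (a).} Since $s\mapsto s^q$ is subadditive, $\E[\Lambda^q]\le2m^{1-q}$. Markov's inequality gives $\rho\le2\alpha^qm^{1-q}/(1-c)\le1/2$. The hypothesis also implies $\alpha\le1$. Summing the inequality of Lemma~\ref{lem:short}, we obtain
\[
W_q\le\frac4{\alpha T}+\frac2m\Big(\frac{2\alpha^qm^{1-q}}{1-c}+\alpha\Big)\le\frac4{\alpha T}+\frac6{1-c}\Big(\frac\alpha m\Big)^q .
\]

\paragraph{Part (b).} We bound $W_q$ from below by each of the two terms separately. All our examples are built on a ramp. For a slope $a\in(0,1/2]$, define $f_a:\R\to\R$ by
\[
f_a'(t)=\min\{a,\ \max\{0,\ a+t/2\}\},\qquad \inf f_a=0 .
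\]
The derivative is $\frac12$-Lipschitz and equals $a$ on $[0,\infty)$. We always start the ramp coordinate at $1/(2a)$, where $f_a=a^2+1/2\le3/4$.

For the first term, take $F(\cdot,\xi)=f_a$ with $a^2=\min\{1/4,\,1/(2\alpha T)\}$. Each step has length at most $\alpha a$, so $x_1,\dots,x_T\ge0$. Hence $W_q\ge a^2$.

For the second term, we add a rare oscillation with mean zero. Its gentle negative slopes pass the test, while most of its steep positive slopes fail it and are damped. The iterates then drift uphill. Set
\[
\theta=\frac{c(1-\eta)^2}{32},\quad
\nu=\frac\theta4\min\Big\{\Big(\frac\alpha m\Big)^q,\frac1m\Big\},\quad
b=\frac1m\sqrt{\frac\theta{2\nu}},\quad P=\frac{\alpha b}\theta,\quad a=\theta m\nu b .
\]
Then $m\nu\le\theta/4$, $a\le\theta b$ and $a^2=\theta^3\nu/2$.

Let $\chi$ be the $1$-periodic function that is a symmetric tent of height $2/\theta$ on $[0,\theta]$ and vanishes on $[\theta,1]$. It has integral $1$ over a period and is $4/\theta^2$-Lipschitz. Let $\psi$ be the $1$-periodic function with mean zero and $\psi'=\chi-1$. Then
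\[
\max\psi-\min\psi\le1,\qquad\int_0^1|\psi'|\le2,\qquad\int_0^1(\psi')^2\le2/\theta .
\]
Let $\xi=(Z,U)$, where $Z$ is Bernoulli with mean $\nu$, and $U$ is independent of $Z$ and uniform on $[0,1]$. Define
\[
F(x,\xi)=f_a(x)+ZmbP\,\psi(x/P+U).
\]
Then $f=f_a$, the gradient is unbiased, and its variance is at most $2\nu m^2b^2/\theta=1$. We may take $L_\xi=1+4mZ/(\alpha\theta)$, and
\[
\E[L_\xi^q]\le1+\nu\Big(\frac{4m}{\alpha\theta}\Big)^q\le2 .
\]
So the problem belongs to $\mathcal P_q$.

\emph{The drift.} Condition on an iterate $x\ge0$, and write the next iterate as $x-\alpha d$. For both methods, $d=g$ on acceptance, and $d=Hg$ with $0<H\le\eta$ on rejection. We claim that
\begin{equation}\label{eq:drift}
\E d\le-a,\qquad \E d^2\le2 .
\end{equation}
The second inequality follows from $|d|\le|g|$. For the first, let $J$ be the number of samples in the batch with $Z=1$.

Suppose that $J=1$. The fractional part $u$ of $x/P+U$ for that sample is uniform, and $g=a-b+b\chi(u)$. There are three cases.
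\begin{itemize}
\item If $\theta\le u\le1-\theta$, the trial moves to the right by at most $\alpha b=\theta P$. The batch loss is affine along the step, so the trial is accepted, and $d\le-(1-\theta)b$.
\item If $u>1-\theta$, then $g<0$, so $d\le0$.
\item If $u<\theta$, then $g\le b\chi(u)\le2b/\theta$. If $g>0$ and the trial is accepted, then
\[
c\alpha g^2\le\alpha ag+bP\le2\alpha b^2+\alpha b^2/\theta\le2\alpha b^2/\theta .
\]
Thus, whatever the sign of $g$ and the outcome of the test, $d\le\eta b\chi(u)+b\sqrt{2/(c\theta)}$.
\end{itemize}
Integrating over $u$ and using the value of $\theta$, we get
\[
\E[d\mid J=1]\le-b\Big(1-3\theta-\eta-\sqrt{2\theta/c}\Big)\le-\frac{b(1-\eta)}2 .
\]
Moreover, $\Prob\{J=1\}\ge m\nu(1-m\nu)\ge m\nu/2$. For the other values of $J$, we use $\E[\,|d|\mid J\,]\le a+2bJ$ and $\E[J\mathbf 1_{J\ge2}]\le\E[J(J-1)]\le(m\nu)^2$. Since $(1-\eta)/4\ge8\theta$,
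\[
\E d\le a+2b(m\nu)^2-\frac{bm\nu(1-\eta)}4\le a+\frac a2-8a .
\]
This proves \eqref{eq:drift}.

\emph{Staying on the ramp.} We use the inequality of Dubins and Savage (1965). If $X_k$ are martingale differences with finite conditional variances $v_k$, then for all $A_1,A_2>0$,
\[
\Prob\Big\{\sum_{k\le j}X_k\ge A_1+A_2\sum_{k\le j}v_k\text{ for some }j\Big\}\le\frac1{1+A_1A_2}.
\]
Let $\bar d_k$ be the mean of $d_k$ given the past, and take $X_k=\alpha(d_k-\bar d_k)\mathbf 1\{x_1,\dots,x_k\ge0\}$. Then $v_k\le2\alpha^2$. If $x_{j+1}$ is the first negative iterate, \eqref{eq:drift} implies
\[
\sum_{k\le j}X_k>x_1+j\alpha a\ge\frac1{2a}+\frac a{2\alpha}\sum_{k\le j}v_k .
\]
This event has probability at most $4\alpha/(1+4\alpha)$. On its complement, $f'(x_k)=a$ for all $k$. Consequently,
\[
W_q\ge\frac{a^2}{1+4\alpha}\ge\frac{\theta^4}{8(1+4\omega)}\min\Big\{\Big(\frac\alpha m\Big)^q,\frac1m\Big\},
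\]
which completes part (b).

\paragraph{Part (c).} We choose new parameters. Let
\[
\epsilon=N^{-q/(1+q)},\qquad\Gamma=\log(8N),\qquad a^2=\gamma_0\,\epsilon/\Gamma^2,\qquad K=ma^2,
\]
where $\gamma_0\in(0,1/4]$ is a small constant, specified below, that depends only on $\eta$. Note that $N\epsilon=\epsilon^{-1/q}$. We must bound $W_q$ from below by a constant multiple of $a^2$.

If $\alpha T\epsilon\le1$, the first term in (b) suffices. If $\alpha T\epsilon>1$, then $(\alpha/m)^q>\epsilon\ge a^2$, and the second term in (b) suffices when $K\le1$. We may therefore assume that $\alpha T\epsilon>1$ and $K>1$.

For these large batches we use a different mechanism. Each rare sample moves the trial point along a new coordinate axis, where that sample has a barrier. The barrier forces rejection and shortens the model step. Set
\[
\nu=\frac\Gamma m,\quad s=\frac1{\sqrt{2\nu}},\quad\delta=\frac{\alpha s}{3m},\quad h=\alpha a,\quad Q=T\alpha s,\quad B=2\alpha T\epsilon,\quad A=B\alpha K .
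\]
Then $\nu=\gamma_0\epsilon/(\Gamma K)<1$ and $B>2$. Also $\delta^2=\alpha^2/(18\Gamma m)$, so that $\delta\le\min\{h,Q\}$.

\emph{The problem.} Let $x=(t,w)\in\R\times\R^n$, with two parameter groups $t$ and $w$, and let $x_1=(1/(2a),0)$. Let $\xi=(Z,V)$, where $Z$ is Bernoulli with mean $\nu$, and $V$ is independent of $Z$ and uniform on the $2n$ signed coordinate vectors. Fix a smooth function $\beta:\R\to[0,1]$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Define
\begin{align*}
S(t,w,V)&=A\big(2+\sin(t/h)\big)\,\beta\Big(V^\top w/\delta-\sqrt{1+\|w\|^2/Q^2}\Big),\\
F(x,\xi)&=f_a(t)+Z\big(S(t,w,V)-sV^\top w\big).
\end{align*}
The argument of $\beta$ has gradient norm at most $2/\delta$ and Hessian operator norm at most $1/\delta^2$. As $\delta\le h$, there is an absolute constant $C\ge1$ with
\[
\|\nabla^2S\|\le CA/\delta^2=36\,C\epsilon^{-1/q}K\Gamma .
\]
Hence, if $\gamma_0\le1/(36C)$,
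\[
\E[L_\xi^q]\le1+\nu\big(36\,C\epsilon^{-1/q}K\Gamma\big)^q\le1+36\,C\gamma_0\le2 .
\]

The function $S$ and its first two derivatives are bounded uniformly in $x$ and $n$. At a given $x$, they all vanish unless $V^\top w>\delta\|w\|/Q$. Since $\E(V^\top w)^2=\|w\|^2/n$, this event has probability at most $Q^2/(n\delta^2)$. Thus, as $n\to\infty$, the function $f-f_a=\nu\,\E S$ and its first two derivatives tend to zero uniformly in $x$. The variance of $\nabla F$ tends uniformly to $\nu s^2=1/2$. We fix $n\ge8N^2$ so large that the problem belongs to $\mathcal P_q$ and $\|\nabla f(t,w)\|\ge a/2$ whenever $t\ge0$.

\emph{One iteration.} Counting the second batches of SMBi, at most $2T$ batches are drawn. Let $\mathcal E$ be the event that each of them contains a sample with $Z=1$, and that all the vectors $V$ lie on different axes. Then
\[
\Prob(\mathcal E)\ge1-2Te^{-\Gamma}-2N^2/n\ge1/2 .
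\]
We show by induction that, on $\mathcal E$, the following hold for all $k\le T$: $t_k\ge h$, $\|w_k\|\le(k-1)\alpha s$, and $w_k$ lies in the span of the vectors $V$ drawn before iteration $k$. We require $\gamma_0(\pi+14\omega)\le1/2$. This gives $t_1\ge h$, so the claim holds for $k=1$.

Assume the claim up to an index $k<T$. Let $V_1,\dots,V_J$, with $J\ge1$, be the vectors of the samples with $Z=1$ in the current batch. They are orthogonal to each other and to $w_k$. Their barriers therefore vanish near $x_k$, and
\[
g_k=\Big(a,\ -\frac sm\sum_{i=1}^JV_i\Big),\qquad x_k^t=\Big(t_k-h,\ w_k+3\delta\sum_{i=1}^JV_i\Big).
\]
The second component of $x_k^t$ has norm at most $k\alpha s\le Q$. So at $x_k^t$, each of the $J$ arguments of $\beta$ is at least $3-\sqrt2>1$. Using $s^2/m^2\le a^2$ and $A/m=B\alpha a^2$, we find
\[
F_k(x_k^t)-F_k(x_k)\ge-\alpha a^2-\frac{\alpha Js^2}{m^2}+\frac{JA}m\ge\alpha a^2(JB-J-1)\ge0 .
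\]
The trial is rejected. Furthermore,
\[
y_k=\big(JBa\cos(t_k/h-1),\ 0\big).
\]
The same formulas hold for $g_k'$ and $y_k'$ in SMBi, with the samples of the second batch. For both methods, the $w$-block of $H_k$ is thus $\eta I$, which proves the two claims on $w_{k+1}$. By \eqref{eq:scalar},
\[
0<t_k-t_{k+1}\le h,\qquad\text{and}\qquad t_k-t_{k+1}\le h/B\ \text{ if }\cos(t_k/h-1)\le-\tfrac12 .
\]
These bounds hold at all earlier iterations as well.

\emph{The total movement.} The set $\{t:\cos(t/h-1)\le-1/2\}$ consists of intervals of length $2\pi h/3>2h$, repeated with period $2\pi h$. The segment $[t_{k+1},t_1]$ contains at least $(t_1-t_{k+1})/(2\pi h)-2$ of them entirely. The first iterate in such an interval is within $h$ of its upper end. At least $B$ steps must then start inside the interval before its lower end is reached. Hence
\[
t_1-t_{k+1}\le2\pi h\Big(\frac TB+2\Big)=\frac{\pi a}\epsilon+4\pi h .
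\]
It follows that
\[
a\,(t_1-t_{k+1}+h)\le\frac{\pi a^2}\epsilon+(4\pi+1)\alpha a^2\le\gamma_0(\pi+14\omega)\le\frac12=a\,t_1 .
\]
So $t_{k+1}\ge h$, and the induction is complete.

On $\mathcal E$ we therefore have $\|\nabla f(x_k)\|\ge a/2$ for all $k\le T$. This gives $W_q\ge a^2/8$, which proves part (c). \qed

\end{document}
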